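\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheoremstyle{sc}{3pt}{3pt}{\itshape}{}{\scshape}{:}{0.5em}{}
\theoremstyle{sc}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{\textbf{The Asymptotic Price of the Likelihood Principle for Sequentially Valid Tests in Gaussian Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
\textbf{Summary:}
The Jeffreys power-expected-posterior Bayes factor is a function of the likelihood alone. It reports the same evidence whether the covariates were fixed in advance or chosen in response to earlier outcomes. We determine how much evidence \emph{any} function of the likelihood can report, if it is to be valid under every such sampling rule. We compare two nested Gaussian linear models of fixed dimension, on a fixed design with bounded Gram--Schmidt coefficients. The orthogonalized columns have diverging squared lengths $n^{a_j+o(1)}=O(n)$, with nonincreasing exponents over the tested columns, and the tested columns carry noncentralities $(b_j+o(1))\log n$. After an arbitrarily small random linear recoding of the variables, the largest valid evidence is $n^{\max(J,0)/2+o(1)}$, for an explicit piecewise linear function $J$ of $a$ and $b$. It is attained by an infimum of Bayes factors whose priors do not involve the design. When $J<0$, a sampling rule that knows $n$ and the null parameter reproduces the law of the whole likelihood function under the smaller model. No valid likelihood-based test then has limiting power above its level, even though the noncentrality may be of order $\log n$. In contrast, a valid test that uses the order of the observations detects every noncentrality of larger order than $\sqrt{\log n}$, and this rate cannot be improved uniformly over designs.

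\section{Introduction}

Fouskakis, Ntzoufras \& Draper (2015) obtained the power-expected-posterior (PEP) prior from the expected-posterior prior of P\'erez \& Berger (2002). They let the imaginary sample share the observed design matrix, and discounted it to the weight of one observation. For the version with a Jeffreys baseline (J-PEP), Fouskakis \& Ntzoufras (2016) reduced the Bayes factor to a one-dimensional integral, from which they deduced agreement with the BIC and consistency for fixed designs. Since no training rows are selected, this Bayes factor depends on the data and the design only through the likelihood function. It therefore obeys the likelihood principle (Berger \& Wolpert 1988). We ask what that property costs.

Let
\[
y_t=x_t^T\beta+\sigma\eps_t,\qquad x_t=(1,x_{t1},\dots,x_{tp})^T,\qquad t=1,\dots,n,
\]
where the $\eps_t$ are independent $N(0,1)$ and $p$ is fixed. A \emph{sampling rule} chooses $x_t$ as a measurable function of the earlier observations and an independent random seed. It may depend on $n$. Fixed designs are a special case. For some $1\le s\le p$, we compare the full model $M_F$ with the null model $M_S$, in which $\beta_s=\dots=\beta_p=0$. The constant model is $M_0$, and $RSS_F$, $RSS_S$, $RSS_0$ are the residual sums of squares.

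Write $X$ for the design matrix, $V=X^TX$ and $G=(X,y)^T(X,y)$. Under every sampling rule the likelihood is proportional to $\sigma^{-n}\exp\{-\|y-X\beta\|^2/(2\sigma^2)\}$, and knowing this function is equivalent to knowing $G$. We call a statistic or test \emph{likelihood-based} if it is a function of $G$. This covers the J-PEP Bayes factor, the BIC, mixtures of $g$-priors, and all Bayes factors whose priors depend on the design only through $V$.

A measure of evidence $T_n\ge0$ against $M_S$ is \emph{valid} if
\begin{equation}\label{valid}
P(T_n\ge c)\le 1/c\qquad\text{for all }c\ge1,
\end{equation}
under every sampling rule and every parameter value in $M_S$. Likewise, a test is valid at level $\alpha$ if it rejects with probability at most $\alpha$ in all these situations. For a simple null hypothesis and a fixed prior, (\ref{valid}) is the classical bound on misleading Bayes factors (Kerridge 1963).

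We judge valid procedures by their performance on fixed designs. Let $\tilde x_0,\dots,\tilde x_p$ be the Gram--Schmidt orthogonalization of the columns of $X$, and put
\[
v_j=\|\tilde x_j\|^2,\qquad u_j=\tilde x_j^Ty/\sqrt{v_j},\qquad m_j=E(u_j)/\sigma .
\]
Then $V=A\diag(v_0,\dots,v_p)A^T$ with $A$ unit lower triangular and $v_0=n$. The noncentrality of the usual $F$ statistic is $\lambda_n=\sum_{j\ge s}m_j^2$. We allow $X$ and $\beta$ to depend on $n$, keep $\sigma$ fixed, and assume the following.
\begin{itemize}
\item[(A1)] $A$ is bounded, $v_j\to\infty$, $v_j=O(n)$ and $\log v_j/\log n\to a_j$, with $a_s\ge\dots\ge a_p$.
\item[(A2)] $m_j=O(\sqrt{v_j})$ for $j<s$, and $m_j^2/\log n\to b_j<\infty$ for $j\ge s$.
\end{itemize}
If the covariates are bounded and the null columns are well conditioned, then $A$ is bounded and $v_s\ge\dots\ge v_p$ once the tested columns are ordered by largest remaining residual. With $x^+=\max(x,0)$, define
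\begin{equation}\label{J}
D(x)=\sum_{i=0}^p(a_i-x)^+,\qquad
J=\max_{s\le k\le p}\Big\{\sum_{j=s}^kb_j-D(a_k)\Big\}.
\end{equation}

A procedure can be tailored to one particular matrix $V$, so a bound for all procedures needs some averaging. Let $\G$ be the group of lower triangular matrices $g$, indexed by $0,\dots,p+1$, with positive diagonal, $g_{00}=1$, and $g_{p+1,j}=0$ for $s\le j\le p$. \emph{Recoding} by $g$ multiplies every observation $(x_t^T,y_t)^T$ by $g$. It changes units, adds multiples of earlier columns to later ones, and adds a null-model mean to the response. It preserves $M_S$, $M_F$, $\lambda_n$ and (A1)--(A2), with the same $a_j$ and $b_j$. In a \emph{random recoding}, $g$ is independent of the data and its free entries have a fixed, compactly supported density. The support may be an arbitrarily small neighbourhood of the identity.

Under (A1)--(A2) and a random recoding, we show that the largest valid likelihood-based evidence is $n^{J^+/2+o_P(1)}$ (Theorem \ref{th:opt}). The upper bound comes from forging the likelihood function under the null model (Theorem \ref{th:forge}). It also shows that no recalibration of J-PEP, or of a mixture of $g$-priors, is optimal when the maximum in (\ref{J}) is positive and not attained at $k=p$ (Corollary \ref{cor}). For one tested covariate and well-conditioned null columns, likelihood-based tests have detection boundary $\lambda_n\sim s(1-a_p)\log n$ when $a_p<1$. A valid test that reads the observations in order needs only $\lambda_n/\sqrt{\log n}\to\infty$ (Theorem \ref{th:order}). That test is not told the sampling rule, so the logarithmic cost is due to the likelihood principle itself.

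Error control under the likelihood principle has mostly been discussed for stopping rules, where the cost is an iterated logarithm (Robbins 1970). For default Bayes factors in that setting, see de Heide \& Gr\"unwald (2021) and Hendriksen, de Heide \& Gr\"unwald (2021). For sampling rules, the closest upper bounds are the log-determinant ellipsoid of Abbasi-Yadkori, P\'al \& Szepesv\'ari (2011) and the condition-number bound of Whitehouse, Wu \& Ramdas (2023). The closest lower bounds, of order $p\log n$, are due to Khamaru et al.\ (2021) and Lattimore (2023). Their designs feed past errors back into a covariate, as in Example 1 of Lai \& Wei (1982), and we borrow this device. Those lower bounds concern estimation error, up to constants, in the unfavourable sequential design itself. Ours concern fixed designs, apply to every function of the likelihood, and give the exact exponent for each profile $(a,b)$.

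\section{The forged likelihood function}\label{sec:forge}

Throughout this section we are given a fixed-design experiment satisfying (A1)--(A2), and a number $r$ such that
\[
\text{either}\quad J<0\text{ and }r=0,\qquad\text{or}\quad r>J^+ .
\]
We construct a null experiment that imitates the given one, at a cost of a factor $n^{-r/2}$ in probability. Distances between distributions are in total variation.

\subsection*{Reduction to standardized effects}

The symbols $A$, $v_j$, $m_j$ refer to the given experiment. For an arbitrary data set with nonsingular $G$, write $\hat A$, $\hat v_j$, $u_j$ for its own Gram--Schmidt quantities. Put $\hat\sigma^2=RSS_F/n$ and $\tau=(u_s,\dots,u_p)^T/\hat\sigma$. The Cholesky factor of $G$ is
\[
\begin{pmatrix}\hat A\diag(\sqrt{\hat v_j})&0\\ (u_0,\dots,u_p)&\sqrt{RSS_F}\end{pmatrix}
=\hat g\,R_n(\tau),\qquad
R_n(\tau)=\begin{pmatrix}\diag(\sqrt{v_j})&0\\ (0,\dots,0,\tau^T)&\sqrt n\end{pmatrix}.
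\]
Here $\hat g\in\G$ has upper left block $\hat A\diag(\sqrt{\hat v_j/v_j})$ and last row
\[
(u_0/\sqrt{v_0},\dots,u_{s-1}/\sqrt{v_{s-1}},0,\dots,0,\hat\sigma).
\]
Call a sequence of data distributions \emph{canonical} if $\hat g\to I$ in probability and the law of $\tau$ is within $o(1)$ of $N(m,I)$, where $m=(m_s,\dots,m_p)^T$.

Consider the experiment with columns $\tilde x_j$, unit error variance, the same $m$, and $m_0=\dots=m_{s-1}=0$. Its $u_j$ are independent normal variables with unit variance, independent of $\hat\sigma=1+O_P(n^{-1/2})$. Since $\|m\|=O(\sqrt{\log n})$ and $v_j\to\infty$, it is canonical. The given experiment is its recoding by a deterministic $g_n$, which by (A1)--(A2) stays in a compact subset of $\G$.

Now recode any canonical sequence by $gg_n$, with $g$ random as in Section 1. The Cholesky factor becomes $(g\check g)\,g_nR_n(\tau)$, where $\check g=g_n\hat gg_n^{-1}\to I$ in probability. Right translation is continuous in $L^1(\G)$. Conditioning on $(\check g,\tau)$, we find that the law of $(g\check g,\tau)$ is within $o(1)$ of the product of the law of $g$ and $N(m,I)$. This is a local form of the Hunt--Stein averaging argument, and it proves the following.

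\begin{lemma}\label{lem}
Recode a canonical sequence by $gg_n$, and the given experiment by $g$. Then the distance between the two laws of $G$ tends to zero.
\end{lemma}

We shall therefore produce canonical data from pure noise, $y_t=\eps_t$. Changing $m$ by $o(1)$ does not affect the definition, so we may assume that $|m_j|\ge1/\log n$ for $j\ge s$.

\subsection*{Allocation of time}

The function $D$ is continuous and strictly decreasing on $[0,1]$, with $D(1)=0$. We choose numbers $\gamma_s,\dots,\gamma_p\ge0$ whose partial sums $\Gamma_k=\gamma_s+\dots+\gamma_k$ satisfy
\begin{equation}\label{alloc}
\Gamma_k<D(a_k)\qquad\text{whenever }\gamma_k>0 .
\end{equation}
If $r=0$, take $\gamma_j=b_j+\eta$ with $\eta>0$ small. This is possible because $J<0$.

If $r>0$, let $J_{s-1}=0$ and $J_k=\max\{J_{k-1},\,b_s+\dots+b_k-D(a_k)\}$. As $D(a_k)$ is nonnegative and nondecreasing in $k$, we have $0\le J_k-J_{k-1}\le b_k$. Take $\gamma_k=(1-\eta)(b_k-J_k+J_{k-1})$. Then $\Gamma_k\le(1-\eta)D(a_k)$, which gives (\ref{alloc}). Each $\gamma_j$ is zero or lies in $(0,b_j)$. Since $J_p=J^+$, a small $\eta>0$ also gives
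\begin{equation}\label{deficit}
\sum_{j\ge s}(b_j-\gamma_j)<r .
\end{equation}

In both cases put $l_{s-1}=1$, $l_j=D^{-1}(\Gamma_j)$ and $n_1=(p+1)\lfloor n/(2p+2)\rfloor$. Define the disjoint time windows
\[
W_j=\{t\le n_1:\ n^{l_j}<t\le n^{l_{j-1}}\},\qquad s\le j\le p .
\]
The window is empty if $\gamma_j=0$. By (\ref{alloc}) there is $\kappa>0$ with $l_j\ge a_j+3\kappa$ whenever $\gamma_j>0$.

\subsection*{The first stage}

We use the standard updating formulae for least squares (Brown, Durbin \& Evans 1975). Consider any set of regressors, with rows $x_t$ and Gram matrix $V_t$ after $t$ rows. Put $\pi_t=V_{t-1}^{-1}x_t$ and $h_t=\pi_t^Tx_t$. The \emph{recursive residual} of a further column $\omega$ is
\[
\Big(\omega_t-\pi_t^T\sum_{i<t}x_i\omega_i\Big)\Big/\sqrt{1+h_t}.
\]
Adding row $t$ has three effects:
\begin{itemize}
\item[(i)] the regression coefficients of $\omega$ change by $\pi_t/\sqrt{1+h_t}$ times its recursive residual;
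\item[(ii)] the inner product of the residual vectors of two columns changes by the product of their recursive residuals;
\item[(iii)] the determinant of the Gram matrix is multiplied by $1+h_t$.
\end{itemize}
For nonrandom regressors, the recursive residuals of $\eps$ are independent $N(0,1)$.

Fix vectors $w_t=(1,w_{t1},\dots,w_{tp})^T$, periodic in $t$ with period $p+1$, such that $\sum_{t=1}^{p+1}w_tw_t^T=(p+1)I$. Let $N_j$ be the least multiple of $p+1$ that is at least $n^{a_j}$, or $n_1$ if that is smaller. Column $j$ is \emph{active} at times $t\le N_j$. For $j\ge1$ we then set $x_{tj}=n^{-\kappa}w_{tj}$.

Regress $\eps$ on the columns that are active at time $t$. They are nonrandom, and the recursive residual has the form
\[
e_t=\eps_t/\sqrt{1+h_t}-f_t ,
\]
where $f_t$ is a linear function of $\eps_1,\dots,\eps_{t-1}$. For these regressors,
\begin{equation}\label{active}
h_t=O(1/t),\qquad \|\pi_t\|=O(n^{\kappa}/t),\qquad E f_t^2=h_t/(1+h_t).
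\end{equation}
Thus a small part of each residual is known in advance. We let the inactive tested columns copy it, each in its own window.

For $\gamma_j>0$ put
\[
\bar\rho_j=\min\Big\{\frac{|m_j|}{\sqrt{\gamma_j\log n}},\ \frac{\sqrt{\gamma_j\log n}}{|m_j|}\Big\},\qquad
c_j=\operatorname{sign}(m_j)\,\bar\rho_j\sqrt{\frac{v_j}{\gamma_j\log n}} .
\]
Since $\gamma_j\ne b_j$, the sequence $\bar\rho_j$ has a limit in $[0,1)$. Also $c_j^2=n^{a_j+o(1)}$. At a time $t\le n_1$, the inactive columns are filled in by increasing $j$. For $j<s$ we set $x_{tj}=0$. For $j\ge s$ we choose $x_{tj}$ so that its recursive residual on columns $0,\dots,j-1$ equals
\[
-c_jf_t\quad\text{if }t\in W_j,\qquad\qquad 0\quad\text{otherwise}.
\]
This uses only earlier responses, so it is a sampling rule.

Let $t\in W_j$. For large $n$, all active columns have index below $j$. We claim that the vector $\pi_t$ for columns $0,\dots,j-1$ is the one for the active columns, padded with zeros. To see this, check the equations $V_{t-1}\pi_t=x_t$ row by row for the padded vector.
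\begin{itemize}
\item For an active column, the equation holds by definition.
\item An inactive null column is orthogonal to the active columns and vanishes at time $t$, so both sides are zero.
\item An inactive tested column $i<j$ comes after all active columns. By the equations for the rows before $i$, the left side is the least squares forecast of $x_{ti}$. This equals $x_{ti}$, because $t\notin W_i$.
\end{itemize}
Hence, on $W_j$, the recursive residual of $\eps$ on columns $0,\dots,j-1$ is $e_t$, and (\ref{active}) applies.

Split $W_j$ into at most $p+1$ intervals on which the active set is constant. On an interval $(t_1,t_2]$ with $d$ active columns, (iii) and (\ref{active}) give $\sum Ef_t^2=d\log(t_2/t_1)+O(1)$. Apart from boundedly many times, the number of active columns at $t=n^x$ is $-D'(x)$. Therefore
\[
\sum_{t\in W_j}Ef_t^2=\{D(l_j)-D(l_{j-1})\}\log n+O(1)=\gamma_j\log n+O(1).
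\]
On each interval, the linear map $\eps\mapsto(f_t)$ is a difference of two contractions. So the variance of the Gaussian quadratic form $\sum f_t^2$ is at most a constant times its mean. Using also the orthogonality of martingale differences,
\begin{equation}\label{sums}
\sum_{t\in W_j}f_t^2=\gamma_j\log n+O_P(\sqrt{\log n}),\qquad
\sum_{t\in W_j}\frac{f_t\eps_t}{\sqrt{1+h_t}}=O_P(\sqrt{\log n}).
\end{equation}

Let $A'$, $v_j'$, $u_j'$ be the Gram--Schmidt quantities of the first $n_1$ rows. At time $N_j$, column $j\ge1$ is nonrandom and orthogonal to the earlier columns, with squared length $n^{-2\kappa}N_j=n^{a_j-2\kappa+o(1)}$. Its later recursive residuals are nonzero only in $W_j$. By (ii) and (\ref{sums}),
\begin{equation}\label{stage1}
v_j'=\bar\rho_j^{\,2}v_j(1+o_P(1)),\qquad
u_j'=\operatorname{sign}(m_j)\sqrt{\gamma_j\log n}\,(1+o_P(1))\qquad\text{if }\gamma_j>0 .
\end{equation}
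For every other $j\ge1$ we have $v_j'=o(v_j)$ and $u_j'=O_P(1)$.

The coefficients of column $j$ on the earlier columns vanish at time $N_j$. By (i) and (\ref{active}), at all later times of this stage their norm is at most
\[
O(n^\kappa)\,|c_j|\sum_{t\in W_j}|f_t|/t=O_P\big(n^{\kappa+(a_j-l_j)/2+o(1)}\big)=o_P(1).
\]
Hence $A'\to I$ in probability. The Gaussian tail bound also gives
\[
\max_{t\in W_j}|c_jf_t|=O_P\big(n^{(a_j-l_j)/2+o(1)}\big)=o_P(1).
\]
By induction on $j$, the entries of the inactive columns are uniformly $o_P(1)$.

\subsection*{The second stage}

We now bring the columns to their final squared lengths $\hat v_j=v_j'/\rho_j^2$, for $j\ge1$. If $r=0$ and $j\ge s$, draw an independent $\xi_j\sim N(0,1)$ and take
\begin{equation}\label{rho}
\rho_j=m_j/(u_j'-\xi_j).
\end{equation}
In all other cases take $\rho_j=\sqrt{v_j'/v_j}$. By (\ref{stage1}), $\rho_j/\bar\rho_j\to1$ in probability when $\gamma_j>0$, and $\rho_j\to0$ otherwise. So $\hat v_j/v_j\to1$ in probability, and $0<\rho_j<1$ with probability tending to one.

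Let $\nu=\lfloor(n-n_1)/(2p)\rfloor$, and let $A'_0,\dots,A'_p$ be the columns of $A'$. For each $j\ge1$, use $\nu$ times each of the two design points
\[
A'_0\pm\sqrt{(\hat v_j-v_j')/(2\nu)}\;A'_j ,
\]
and use $A'_0$ for any remaining rows. All these points have first coordinate one. The final Gram matrix of the covariates is $A'\diag(n,\hat v_1,\dots,\hat v_p)A'^T$. Thus $\hat A=A'$ and
\begin{equation}\label{mix}
u_j=\rho_ju_j'+\sqrt{1-\rho_j^2}\,Z_j,\qquad 1\le j\le p,
\end{equation}
where $Z_j$ is the normalized contrast of the errors at the two points. Let $Z_0$ be the normalized sum of the second-stage errors. Then $Z_0,\dots,Z_p$ are independent $N(0,1)$, independent of the first stage and of the $\xi_j$. In particular $u_j=O_P(1)$ for $j<s$.

Since $v_j=O(n)$, there is a constant that bounds all covariates of both stages with probability tending to one. If an instruction would break this bound, or if some $\rho_j\notin(0,1)$, the rule sets all remaining covariates to zero. This event has probability $o(1)$ and does not involve the second-stage errors, so we work on its complement.

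Let $P$ be the law of this experiment. We define a second law $\tilde P$ under which, given the first stage, $(u_s,\dots,u_p)$ is within $o_P(1)$ of $N(m,I)$.

If $r=0$, take $\tilde P=P$. By (\ref{rho}) and (\ref{mix}),
\[
u_j=m_j+\rho_j\xi_j+\sqrt{1-\rho_j^2}\,Z_j .
\]
Given the first stage and $\xi_j$, replacing $\rho_j$ by $\bar\rho_j$ changes this normal law by $o_P(1)$, because $\bar\rho_j$ stays away from one. Integrating out $\xi_j$ then gives $N(m_j,1)$, independently over $j$.

If $r>0$, obtain $\tilde P$ by changing only the conditional law of $Z_s,\dots,Z_p$, so that the $u_j$ in (\ref{mix}) are independent $N(m_j,1)$ for $j\ge s$. Under $\tilde P$ we have $Z_j=O_P(\sqrt{\log n})$, and
\[
-2\log\frac{dP}{d\tilde P}=\sum_{j\ge s}\Big\{\frac{(u_j-\rho_ju_j')^2}{1-\rho_j^2}-(u_j-m_j)^2+\log(1-\rho_j^2)\Big\}.
\]
When $\gamma_j>0$ we have $\rho_j^2\to\gamma_j/b_j$, and the $j$th term divided by $\log n$ tends in probability to
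\[
\frac{(\sqrt{b_j}-\gamma_j/\sqrt{b_j})^2}{1-\gamma_j/b_j}=b_j-\gamma_j .
\]
When $\gamma_j=0$ the limit is $b_j$. By (\ref{deficit}),
\begin{equation}\label{lr}
\tilde P\big(dP/d\tilde P\ge n^{-r/2}\big)\to1 ,
\end{equation}
and this holds trivially for $r=0$ as well.

It remains to divide by $\hat\sigma$. We have
\[
RSS_F=\sum_{t\le n_1}\eps_t^2+\chi+\sum_{j=0}^p(Z_j^2-u_j^2),
\]
where $\chi\sim\chi^2_{n-n_1-p-1}$ is independent of the first stage, the $\xi_j$ and the $Z_j$. Under $\tilde P$ the last sum is $O_P(\log n)$. A shift of size $o(\sqrt n)$ changes the law of $\chi$ by $o(1)$, so deleting that sum changes the joint law of $(u_s,\dots,u_p,RSS_F)$ by $o(1)$. After the deletion, $\hat\sigma=1+O_P(n^{-1/2})$ is a function of the first stage and $\chi$. Given these, $\tau$ is within $o_P(1)$ of $N(m/\hat\sigma,I/\hat\sigma^2)$, and hence of $N(m,I)$.

We have also shown that $\hat A\to I$, $\hat v_j/v_j\to1$, and $u_j/\sqrt{v_j}\to0$ for $j<s$. So the data are canonical under $\tilde P$.

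Finally, recode by $gg_n$. Under $P$, and for each $g$, this gives an experiment with bounded covariates and parameter in $M_S$. Its sampling rule recovers the past errors by undoing the recoding. Lemma \ref{lem} and (\ref{lr}) now yield our first result.

\begin{theorem}\label{th:forge}
Assume (A1)--(A2), and let $P_n$ be the law of $G$ after a random recoding. Let $J<0$ and $r=0$, or let $r>J^+$. Then there are mixtures of experiments, with uniformly bounded covariates and parameters in a compact subset of $M_S$, under which the law $Q_n$ of $G$ satisfies
\[
\int\varphi\,dP_n\le n^{r/2}\int\varphi\,dQ_n+o(1),
\]
uniformly over measurable $\varphi$ with values in $[0,1]$. The sampling rule of each component depends on $n$ and on its parameter. In particular, for $J<0$ and $r=0$, the total variation distance between $P_n$ and $Q_n$ tends to zero.
\end{theorem}

\section{The optimal likelihood-based evidence}\label{sec:opt}

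Theorem \ref{th:forge} limits every valid likelihood-based statistic $T_n$. Take $r=J^++\eta$ and apply (\ref{valid}) to each component of $Q_n$. This gives
\begin{equation}\label{upper}
P_n\big(T_n\ge n^{J^+/2+\eta}\big)\le n^{-\eta/2}+o(1)\qquad\text{for every }\eta>0 .
\end{equation}

To attain this bound we use the method of mixtures (Robbins 1970), followed by an infimum over the null model, as in Wasserman, Ramdas \& Balakrishnan (2020) and Ramdas et al.\ (2020). Fix a null point $(\theta,\sigma_0)$. For each integer $i$, consider the two priors
\[
\beta\sim N(\theta,2^{-i}\sigma_0^2I),\ \ \sigma=\sigma_0,
\qquad\text{and}\qquad
\beta=\theta,\ \ \sigma^2=\sigma_0^2/(1+2^i).
\]
Give each of them weight $\varpi_i\propto1/(1+i^2)$, with $\sum_i\varpi_i=1/2$. Neither the design nor $n$ enters this mixture. With $e=y-X\theta$, its Bayes factor against $(\theta,\sigma_0)$ is
\begin{multline}\label{B}
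B_n(\theta,\sigma_0)=\sum_i\varpi_i\Big[\det(I+2^{-i}V)^{-1/2}\exp\Big\{\frac{e^TX(V+2^iI)^{-1}X^Te}{2\sigma_0^2}\Big\}\\
+(1+2^i)^{n/2}\exp\Big\{-\frac{2^i\|e\|^2}{2\sigma_0^2}\Big\}\Big].
\end{multline}
The sampling rule cancels from likelihood ratios, so $B_n(\theta,\sigma_0)$ has mean one at $(\theta,\sigma_0)$ under every rule. By Markov's inequality,
\[
B_n^*=\inf_{(\theta,\sigma_0)\in M_S}B_n(\theta,\sigma_0)
\]
is valid. It is also likelihood-based.

We bound (\ref{B}) from below under (A1)--(A2), uniformly in the null point. We use only terms with $|i|=O(\log n)$, whose weights are $n^{-o(1)}$. Note that $V=O(n)$, that $V\succeq I$ for large $n$, and that
\[
\|e\|^2=d^2+RSS_S,\qquad RSS_S=n\sigma^2(1+o_P(1)),
\]
where $d$ is the length of the projection of $e$ on the null columns. The first term with $2^i\asymp n$ always gives $B_n\ge n^{-o(1)}$. Let $\zeta$ be the power of two in $[n^{-1/3},2n^{-1/3})$. There are three cases.

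First, suppose that $\|e\|^2/\sigma_0^2\le n(1-\zeta)$. The second term with $2^i=\zeta$ is at least $\exp(n\zeta^2/4)$, which exceeds every power of $n$.

Second, suppose that $\|e\|^2/\sigma_0^2>n(1-\zeta)$ and $d^2\ge\sqrt n$. For $i=0$, the quadratic form in the first term is at least $d^2/2$. The exponent is then at least
\[
\frac{n(1-\zeta)d^2}{4(d^2+RSS_S)},
\]
which is of order at least $\sqrt n$. The determinant is polynomial in $n$, so this term also exceeds every power of $n$.

In the remaining case, $\sigma_0^{-2}\ge(1-o_P(1))\sigma^{-2}$. Fix $k\ge s$ and $\eta>0$, and take $2^i\asymp n^{a_k-\eta}$. We use
\[
e^TX(V+2^iI)^{-1}X^Te=\max_\psi\big\{2e^TX\psi-\|X\psi\|^2-2^i\|\psi\|^2\big\},
\]
with $\psi$ defined by $X\psi=\sum_{j=s}^ku_j\tilde x_j/\sqrt{v_j}$. This vector is orthogonal to the null columns, so
\[
e^TX\psi=\|X\psi\|^2=\sum_{j=s}^ku_j^2 .
\]
Since $A^{-1}$ is bounded and $a_j\ge a_k$ for $s\le j\le k$, the term $2^i\|\psi\|^2$ is of smaller order. Since $A$ is bounded, for some constant $C$,
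\[
\det(I+2^{-i}V)\le\prod_j(1+C2^{-i}v_j)\le n^{D(a_k)+(p+1)\eta+o(1)} .
\]
Now $u_j^2/(\sigma^2\log n)\to b_j$ in probability, so
\[
\frac{2\log B_n(\theta,\sigma_0)}{\log n}\ge\sum_{j=s}^kb_j-D(a_k)-(p+1)\eta-o_P(1).
\]

As $k$ and $\eta$ are arbitrary, $B_n^*\ge n^{J^+/2-o_P(1)}$. This holds for every fixed recoding, and by dominated convergence for a random one. Together with (\ref{upper}) and the case $r=0$ of Theorem \ref{th:forge}, it proves the main result.

\begin{theorem}\label{th:opt}
Consider a randomly recoded fixed-design experiment satisfying (A1)--(A2), with $J$ as in (\ref{J}).
\begin{itemize}
\item[(a)] Every valid likelihood-based statistic satisfies $T_n\le n^{J^+/2+o_P(1)}$.
\item[(b)] The valid likelihood-based statistic $B_n^*$ satisfies $B_n^*=n^{J^+/2+o_P(1)}$.
\item[(c)] Fix $\alpha\in(0,1)$. If $J<0$, every likelihood-based test that is valid at level $\alpha$ has power at most $\alpha+o(1)$, averaged over the recoding. If $J>0$, the test that rejects when $B_n^*\ge1/\alpha$ has power tending to one.
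\end{itemize}
The upper bounds need validity only under sampling rules with covariates bounded by a sufficiently large constant.
\end{theorem}

For a statistic that is invariant under $\G$, the recoding has no effect. In general it cannot be dropped. Indeed, fix one design beforehand and replace $I$ in the prior covariance by its $V^{-1}$. The calculation above then gives a valid statistic of size at least $n^{\sum_jb_j/2-o_P(1)}$ on that one design.

\section{The J-PEP Bayes factor}

Let $M_\ell$ have $d_\ell$ columns, and put $R_\ell=RSS_\ell/RSS_0$. Substituting $t=\sin^2\phi$ in the integral of Fouskakis \& Ntzoufras (2016, Section 3) gives
\[
BF_{\ell0}=n^{-\frac{d_\ell-1}{2}}R_\ell^{-\frac{n-1}{2}}\,
E\Big[t^{\frac{d_\ell-1}{2}}\Big(1+\frac tn\Big)^{\frac{n-d_\ell}{2}}\Big(1+\frac t{nR_\ell}\Big)^{-\frac{n-1}{2}}\Big],
\]
where $t$ has the beta distribution with both parameters $(n-d_\ell)/2$; see also Fouskakis \& Ntzoufras (2022). Since $P(t\ge1/2)=1/2$, the expectation lies between $2^{-(d_\ell+1)/2}e^{-1/(2R_\ell)}$ and $e^{1/2}$. Under (A1)--(A2), $1/R_S$ and $1/R_F$ are $O_P(1)$. So $BF_{FS}=BF_{F0}/BF_{S0}$ satisfies
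\begin{equation}\label{pep}
\frac{2\log BF_{FS}}{\log n}\longrightarrow\sum_{j\ge s}(b_j-1)\qquad\text{in probability}.
\end{equation}

Take an orthogonal design with $a_j=1$ for $j<s$, $a_j=1-\eta$ for $s\le j<p$, and $a_p=\eta$. Let $b_j=0$ for $j<p$, and $b_p=D(a_p)-\eta$. For small $\eta>0$ we have $J<0$, while the limit in (\ref{pep}) tends to $s-1$ as $\eta\to0$. By Theorem \ref{th:forge}, the same values of $BF_{FS}$ occur under $Q_n$, and hence under some component of that mixture.

Next, consider a statistic that depends only on $V$, $RSS_0$, $RSS_S$ and $RSS_F$. This includes every design-dependent transformation of $BF_{FS}$, or of a Bayes factor from a mixture of $g$-priors. For each recoding, its law depends on $m_s,\dots,m_p$ only through $\lambda_n$. We may therefore move the whole noncentrality to column $p$ before applying Theorem \ref{th:opt}(a). These two observations give the following.

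\begin{corollary}\label{cor}
(a) For every $\eta>0$ there are uniformly bounded sampling rules, and parameters in a compact subset of $M_S$, both depending on $n$, such that
\[
P\big(BF_{FS}>n^{(s-1)/2-\eta}\big)\to1 .
\]
So for $s\ge2$ the J-PEP Bayes factor is not valid for large $n$.

(b) In the setting of Theorem \ref{th:opt}, a valid statistic that depends only on $V$, $RSS_0$, $RSS_S$ and $RSS_F$ satisfies
\[
\frac{2\log T_n}{\log n}\le\Big\{\sum_{j\ge s}b_j-D(a_p)\Big\}^++o_P(1).
\]
It falls short of $B_n^*$ by a power of $n$ whenever $J>0$ and the maximum in (\ref{J}) is not attained at $k=p$.
\end{corollary}

\section{The order-dependent test}\label{sec:order}

We now give up the likelihood principle and keep validity. The test asks whether the null residuals can be forecast from their own past. Forecasts shrunk towards the hypothesized value are also used by Clerico et al.\ (2025).

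Place $p+1$ artificial rows $n^{-1/2}I$, with zero response, before the data. Let $U$ be the lower triangular $n\times n$ matrix that maps a column to its recursive residuals on all $p+1$ regressors. By (ii),
\begin{equation}\label{U}
\|U\omega\|^2=\min_\psi\big\{\|\omega-X\psi\|^2+\|\psi\|^2/n\big\}\le\|\omega\|^2 .
\end{equation}
Put $K=I-U$, $q(\omega)=\omega^TK\omega$ and $L=\tr K$. Row $t$ of $K$ is known before $y_t$ is observed, and $K_{tt}=1-(1+h_t)^{-1/2}\in[0,1)$. From (\ref{U}) and (iii),
\begin{equation}\label{K}
\|K\omega\|^2\le2q(\omega),\qquad \|K\|\le2,\qquad L\le\tfrac12\log\det(I+nV).
\end{equation}

Let $n\ge3$, $\delta=(\log n)^{-1/2}$ and $\eps^*=(I-\delta K)\eps$. Given the past and $x_t$, the variable $\eps_t^*$ is an affine function of $\eps_t$ with slope $1-\delta K_{tt}$. Hence $(1-\delta K_{tt})\exp\{(\eps_t^2-\eps_t^{*2})/2\}$ has conditional mean one. Multiplying over $t$, we obtain under every sampling rule
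\[
E\Big[\prod_t(1-\delta K_{tt})\,\exp\big\{\delta q(\eps)-\tfrac12\delta^2\|K\eps\|^2\big\}\Big]=1 .
\]
The product is at least $\exp\{-\delta L/(1-\delta)\}$, and by (\ref{K}) the exponent is at least $\delta(1-\delta)q(\eps)$. So, with probability at least $1-\alpha/2$,
\[
q(\eps)\le q_\alpha:=\frac{L}{(1-\delta)^2}+\frac{\log(2/\alpha)}{\delta(1-\delta)} .
\]
Let $\chi_\alpha$ be the lower $\alpha/2$ quantile of $\chi^2_n$. We reject $M_S$ when
\begin{equation}\label{test}
q(y-X\theta)>\frac{q_\alpha}{\chi_\alpha}\,\|y-X\theta\|^2\qquad\text{for every null coefficient vector }\theta .
\end{equation}
Taking $\theta$ to be the true vector shows that this test is valid at level $\alpha$.

To find its power, take a fixed design with $V\succeq I$ and $V=O(n)$. Then $L=O(\log n)$ and $q_\alpha=L+O(\sqrt{\log n})$. Write $(y-X\theta)/\sigma=\eps+\Delta$, where $\Delta$ lies in the column space of $X$ and $\|\Delta\|^2\ge\lambda_n$. We estimate the three parts of $q(\eps+\Delta)$.
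\begin{itemize}
\item By (\ref{U}), $\|U\Delta\|^2\le\|\Delta\|^2/n$. Hence $q(\Delta)\ge(1-n^{-1/2})\|\Delta\|^2$.
\item The projections of $\eps$ and $(K+K^T)\eps$ on the column space are $O_P(1)$. Hence the cross terms are $O_P(1)\|\Delta\|$, uniformly in $\theta$.
\item The form $q(\eps)$ has mean $L$, and its variance is at most $2\tr(K^TK)\le4L$ by (\ref{K}).
\end{itemize}
Since $\|\eps\|^2/\chi_\alpha=1+O_P(n^{-1/2})$, it follows that, uniformly in $\theta$,
\[
q(\eps+\Delta)-\frac{q_\alpha}{\chi_\alpha}\|\eps+\Delta\|^2\ge(1-o(1))\|\Delta\|^2-O_P(1)\|\Delta\|-O_P(\sqrt{\log n}).
\]
The power therefore tends to one when $\lambda_n/\sqrt{\log n}\to\infty$.

To see that this rate is optimal, let $\mu_n\to\infty$ with $\mu_n=o(\sqrt{\log n})$, and put $\zeta^2=\mu_n/\log n$. Use $w_{tj}$ for the columns $j<p$. Draw the last column beforehand as $z_t=\zeta\sum_{i\le t}\xi_i/i$, with independent standard normal $\xi_i$, and let
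\[
y_t=z_t-z_\infty+\eps_t .
\]
Given the $\xi_i$, this is a fixed-design experiment with $\beta_0=-z_\infty$, $\beta_p=1$ and $\sigma=1$.

The vector $(z_t-z_\infty)$ is Gaussian, with nonnegative covariances at most $\zeta^2/\max(t,t')$. Its covariance matrix has trace $\zeta^2(\log n+O(1))$, and norm at most $4\zeta^2$ by the Schur test with weights $t^{-1/2}$. So its squared length is $\mu_n(1+o_P(1))$, of which only $O_P(\zeta^2)$ lies in the span of the first $p$ columns. Doob's inequality gives $\max_t|z_t|=O_P(\zeta)$. With probability tending to one, therefore, the design is bounded, $V\succeq I$ and $\lambda_n=\mu_n(1+o(1))$.

Compare this mixture with the following null experiment. The responses are $y_t=\eps_t$, and the sampling rule draws $z_t$ from its conditional law, under the mixture, given the earlier observations. Only the conditional laws of the responses differ between the two experiments.

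Under the mixture, $z_t-z_\infty$ has variance at most $\zeta^2/t$ and is independent of $z_1,\dots,z_t$. The earlier responses supply $t-1$ observations of it with unit noise variance. Its conditional mean therefore has second moment at most $(t-1)(\zeta^2/t)^2\le\zeta^4/t$, and its conditional variance is at most $\zeta^2/t$. By the chain rule, the Kullback--Leibler divergence of the mixture from the null experiment is at most
\[
\sum_{t\le n}\Big(\frac{\zeta^4}{2t}+\frac{\zeta^4}{4t^2}\Big)=O(\mu_n^2/\log n)\to0 .
\]
By Pinsker's inequality, a valid test has average power at most $\alpha+o(1)$ under the mixture. The same bound then holds for some realization of the design with the properties above. We have proved the following.

\begin{theorem}\label{th:order}
Fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] The test (\ref{test}) is valid at level $\alpha$. Its power tends to one along every sequence of fixed-design experiments with $V\succeq I$, $V=O(n)$ and $\lambda_n/\sqrt{\log n}\to\infty$.
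\item[(b)] Let $\mu_n\to\infty$ and $\mu_n=o(\sqrt{\log n})$. For any tests that are valid at level $\alpha$, there are fixed-design experiments with bounded covariates, $V\succeq I$ and $\lambda_n\sim\mu_n$, along which the power is at most $\alpha+o(1)$.
\end{itemize}
\end{theorem}

\section{Illustrative Examples}

Suppose first that the null columns are bounded and well conditioned, and that a single tested covariate has a fixed nonzero coefficient. Let it be the indicator of a treatment given to about $(\log n)^{3/4}$ subjects chosen in advance. Then $a_p=b_p=0$ and $J=-s$. After a random recoding, no valid likelihood-based test has limiting power above its level. The test (\ref{test}) has limiting power one for every recoding.

For a second example, take $s=2$, $p=3$ and $(a_0,a_1,a_2,a_3)=(1,1,\tfrac12,0)$. Then
\[
J=\max\{b_2-1,\ b_2+b_3-\tfrac52\}.
\]
Table \ref{tab} lists the exponents given by our results. In the second row, J-PEP reports polynomially growing evidence from a likelihood function that can be forged under the null model. In the third row valid evidence of size $n^{1/2+o(1)}$ is available, but no statistic covered by Corollary \ref{cor}(b) can report it. The test (\ref{test}) has limiting power one in all four rows.

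\begin{table}[h]
\caption{Limits of, or upper bounds on, $2\log(\text{evidence})/\log n$ in the second example.}\label{tab}
\begin{center}
\begin{tabular}{ccccc}
\hline
$(b_2,b_3)$ & $J$ & J-PEP (not valid) & $B_n^*$ & Bound of Corollary \ref{cor}(b)\\
\hline
$(0.5,\,0.5)$ & $-0.5$ & $-1$ & $0$ & $0$\\
$(0.5,\,1.75)$ & $-0.25$ & $0.25$ & $0$ & $0$\\
$(2,\,0)$ & $1$ & $0$ & $1$ & $0$\\
$(2,\,2)$ & $1.5$ & $2$ & $1.5$ & $1.5$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Discussion}

A Bayes factor with a fixed prior and a simple null hypothesis obeys the likelihood principle and is valid under every sampling rule. Theorem \ref{th:opt} is an asymptotic converse. On randomly recoded designs satisfying (A1)--(A2), any statistic with both properties is dominated, up to a factor $n^{o(1)}$, by one infimum of such Bayes factors. The required penalty is set by the growth rates of the columns through (\ref{J}), whereas J-PEP and the BIC charge $\log n$ per tested coefficient. Theorem \ref{th:order} shows that a test which reads the observations in order can avoid a penalty of order $\log n$ altogether.

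The results assume Gaussian errors and fixed dimension, and they do not settle the power on the boundary $J=0$. The forging rule varies the covariates continuously, and it knows $n$ and the null parameter, as the definition of validity permits. We have not treated the weaker requirements of error control on average over a prior, or over covariates confined to a known finite set.

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Abbasi-Yadkori, Y., P\'al, D. \& Szepesv\'ari, C. (2011), `Improved algorithms for linear stochastic bandits', \emph{Advances in Neural Information Processing Systems} \textbf{24}.
\item Berger, J. O. \& Wolpert, R. L. (1988), \emph{The Likelihood Principle}, 2nd edn, Institute of Mathematical Statistics, Hayward.
\item Brown, R. L., Durbin, J. \& Evans, J. M. (1975), `Techniques for testing the constancy of regression relationships over time', \emph{Journal of the Royal Statistical Society B} \textbf{37}, 149--192.
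\item Clerico, E., Flynn, H., Kot{\l}owski, W. \& Neu, G. (2025), `Confidence sequences for generalized linear models via regret analysis', arXiv:2504.16555.
\item de Heide, R. \& Gr\"unwald, P. D. (2021), `Why optional stopping can be a problem for Bayesians', \emph{Psychonomic Bulletin \& Review} \textbf{28}, 795--812.
\item Fouskakis, D. \& Ntzoufras, I. (2016), `Limiting behavior of the Jeffreys power-expected-posterior Bayes factor in Gaussian linear models', \emph{Brazilian Journal of Probability and Statistics} \textbf{30}, 299--320; arXiv:1307.2435.
\item Fouskakis, D. \& Ntzoufras, I. (2022), `Power-expected-posterior priors as mixtures of $g$-priors in normal linear models', \emph{Bayesian Analysis} \textbf{17}, 1073--1099.
\item Fouskakis, D., Ntzoufras, I. \& Draper, D. (2015), `Power-expected-posterior priors for variable selection in Gaussian linear models', \emph{Bayesian Analysis} \textbf{10}, 75--107.
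\item Hendriksen, A., de Heide, R. \& Gr\"unwald, P. (2021), `Optional stopping with Bayes factors: a categorization and extension of folklore results, with an application to invariant situations', \emph{Bayesian Analysis} \textbf{16}, 961--989.
\item Kerridge, D. (1963), `Bounds for the frequency of misleading Bayes inferences', \emph{Annals of Mathematical Statistics} \textbf{34}, 1109--1110.
\item Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. \& Wainwright, M. J. (2021), `Near-optimal inference in adaptive linear regression', arXiv:2107.02266.
\item Lai, T. L. \& Wei, C. Z. (1982), `Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems', \emph{Annals of Statistics} \textbf{10}, 154--166.
\item Lattimore, T. (2023), `A lower bound for linear and kernel regression with adaptive covariates', \emph{Proceedings of Machine Learning Research} \textbf{195}.
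\item P\'erez, J. M. \& Berger, J. O. (2002), `Expected-posterior prior distributions for model selection', \emph{Biometrika} \textbf{89}, 491--511.
\item Ramdas, A., Ruf, J., Larsson, M. \& Koolen, W. (2020), `Admissible anytime-valid sequential inference must rely on nonnegative martingales', arXiv:2009.03167.
\item Robbins, H. (1970), `Statistical methods related to the law of the iterated logarithm', \emph{Annals of Mathematical Statistics} \textbf{41}, 1397--1409.
\item Wasserman, L., Ramdas, A. \& Balakrishnan, S. (2020), `Universal inference', \emph{Proceedings of the National Academy of Sciences} \textbf{117}, 16880--16890.
\item Whitehouse, J., Wu, Z. S. \& Ramdas, A. (2023), `Time-uniform self-normalized concentration for vector-valued processes', arXiv:2310.09100.
\end{list}

\end{document}
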